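# Rank Thresholds for Distributed Low Rank Approximation of Implicit Functions of a Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relative error rank-$k$ approximation of $A=f(\sum_{t=1}^sA^t)$, where $f$ acts entrywise and server $t$ holds the $n\times d$ matrix $A^t$. We ask up to which rank the communication can be polylogarithmic in $n$. For every non-affine $f$, rank four needs $\Omega(n)$ bits. Four cannot be lowered: a non-affine function on the integers has an efficient rank-three protocol if and only if it has period two and its values $\alpha,\beta$ satisfy $\alpha\beta(2\alpha+\beta)(\alpha+2\beta)\neq0$. For continuous non-affine functions on the reals, rank two already needs $\Omega(n)$ bits. We also find the last efficient rank for each application of Woodruff and Zhong. It is one for softmax, max and M-estimators, and two for Gaussian kernel expansions. Finally, avoiding the lower bounds for a non-polynomial $f$ requires output rank $2^{\Omega(k)}$, and this is tight for periodic functions that are injective on a period.

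## I. Introduction

Features are often computed by pooling, clipping or expanding data that is spread over several servers. Woodruff and Zhong [1] showed that PCA of such features can be done with little communication if an additive error is accepted. That error is a fraction of the total mass of the matrix. It says little when one direction carries most of the mass, as happens for a Gaussian kernel of large bandwidth. They also proved lower bounds for relative error, and the strongest of these, for max and the Huber function, assumes $k>1$.

This assumption suggests a question. For a given function, *at which rank does relative error become expensive*, and how large can that rank be if the function is nonlinear?

**The model.** We use the generalized partition model of [1]. Server $t\in[s]$ holds $A^t\in\mathbb R^{n\times d}$, and $A_{i,j}=f(\sum_tA^t_{i,j})$. Every message is sent to or from server 1, which produces the output. We also consider general entrywise rules $A_{i,j}=F(A^1_{i,j},\dots,A^s_{i,j})$. Examples are the softmax $(\frac1s\sum_t|A^t_{i,j}|^p)^{1/p}$ with $p>1$, and the max, its limit as $p\to\infty$. We count communication only. Protocols share randomness and succeed with probability $2/3$.

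**Approximate PCA and rank thresholds.** Let $T_j=\|A-[A]_j\|_F^2$, where $[A]_j$ is a best rank-$j$ approximation. The output is a projection $P$ of rank at most $k$, and its *cost* is $\|A-AP\|_F^2$. Relative error means cost at most $(1+\varepsilon)T_k$. Additive error means cost at most $T_k+\varepsilon T_0$.

A fixed rank $k$ is *easy* if relative error takes $\mathrm{poly}(s,d,1/\varepsilon,\log n)$ bits. It is *hard* if, for every constant $K\ge1$, cost $KT_k$ needs $\Omega(n)$ bits with $s=O(1)$ and $d=O(\log n)$. The *threshold* is $\theta$ if all ranks up to $\theta$ are easy and all larger ranks are hard.

**Our contributions.** Our main result is the following classification. In the last three rows, every case that is not easy is hard.

| Rank | Class | Easy exactly when |
|---|---|---|
| 1 | $f(0)=0$ | additive error at rank one takes $\mathrm{poly}(s,d,1/\varepsilon,\log n)$ bits |
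| 2 | continuous $f:\mathbb R\to\mathbb R$ | $f$ is affine |
| 3 | all $f:\mathbb Z\to\mathbb R$ | $f$ is affine, or has period two with $\alpha\beta(2\alpha+\beta)(\alpha+2\beta)\ne0$ |
| $\ge4$ | all entrywise rules $F$ | $F$ is a sum of functions of one argument each |

Affine functions, and sums whose terms fit in a word, are easy by [2], [3]. The rest follows from Theorems 3, 5 and 7. By the last row, the linear model of [2] is the only entrywise model in which all ranks are easy.

*Algorithmic framework:* Rank $k$ is easy if the servers can estimate sums of squared distances to spans of fewer than $k$ rows. For nonlinear $f$ we obtain such estimates when the preimage of the span is a coset of a subgroup, because characters then detect the rows outside it. For periodic functions this coset condition determines the threshold exactly.

*Applications:* Softmax, max, and the Huber, $L_1$–$L_2$ and "fair" functions have threshold one. Gaussian kernel expansions have threshold two. The function $(-1)^x$ has threshold three, while $x\bmod2$ has threshold two. In each case, relative error up to the threshold $\theta$ takes $\tilde O(sd/\varepsilon^2)$ words, where $d$ is the input dimension. At every larger rank, cost $T_k+\varepsilon T_{\theta-1}$ takes $\tilde O(skd/\varepsilon^2)$ words, and $T_{\theta-1}$ cannot be replaced by $T_\theta$. For Gaussian expansions this removes the top singular value from the error term of [1].

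*Lower bounds:* For $|x|^p$ and constant $d$, the bounds of [1] are $\Omega(1/\varepsilon^2)$ when $0<p\le1$ and $\tilde\Omega(n^{1-1/p})$ when $p>1$. At rank one we match the first in $\varepsilon$ and the second in $n$, up to logarithmic factors. At all larger ranks we raise both to $\Omega(n)$. We also show that polynomially many extra output dimensions do not help for any non-polynomial $f$.

**Related work.** The streaming algorithms of [4], [5] for entrywise functions have additive error terms. The kernel PCA protocol of [6] stores each point on one server, and the lower bounds of [7] concern running time. We know of no earlier relative error protocol for a nonlinear rule in our model with communication polylogarithmic in $n$.

Our sampling tool combines length-squared sampling [8], adaptive sampling [9], [10], and a preconditioner in the spirit of ridge leverage scores [11]. Its closest predecessor is due to Jaiswal and Kumar [12], who showed that $O(1/\varepsilon^4)$ length-squared samples span a relative error rank-one approximation. Lemma 3 is a case of the Lévy process sketch of Pettie and Wang [13]. Lemma 5 adapts a distance bound of Chen and Phillips [14]. The reductions follow [1] in starting from disjointness and the $L_\infty$ problem. The idea of hiding a short sum of common values, used in Theorem 9, appears in [15].

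## II. Preliminaries

We write $a_i$ for row $i$ of $A$ and $x_i$ for row $i$ of $\sum_tA^t$, both as column vectors. Let $G=A^TA$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$. For another matrix $B$ we write $T_j(B)$. The vector $\mathbf 1$ is all ones, $e_l$ is a standard basis vector, and $|\cdot|$ is the Euclidean norm. We assume $d>k$ and $\varepsilon\in(0,1)$. Constants may depend on $f$, and $\tilde O$ hides factors polylogarithmic in $nds/\varepsilon$.

In upper bounds, each input entry is one word, that is, a fixed-point number with $O(\log(nds))$ bits. In lower bounds for functions on $\mathbb R$, the entries come from a public set of $O(1)$ real numbers. For the named functions they can be rounded to words, since Lemma 8 tolerates perturbations of size $1/\mathrm{poly}(n)$.

A *$j$-corner* of $f$ is a triple of vectors $x,y,z$ of equal length such that
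$$\dim V\le j\quad\text{and}\quad f(y+z-x)\notin V,\qquad\text{where } V=\mathrm{span}\{f(x),f(y),f(z)\}.$$
If $f$ has no $j$-corner, the preimage of a subspace of dimension at most $j$ is closed under $(x,y,z)\mapsto y+z-x$. It is therefore empty or a coset of a subgroup.

## III. Sampling with pivots

Fix constants $\ell\ge0$ and $\rho\ge1$, and assume $\mathrm{rank}(A)>\ell$. A distribution $q$ on $[n]$ is *adapted* to a subspace $V$ if every $q_i$ is within a factor $\rho$ of $\mathrm{dist}^2(a_i,V)/\sum_l\mathrm{dist}^2(a_l,V)$.

Let $V_0=\{0\}$. For $j=0,\dots,\ell$, let $q^{(j)}$ be adapted to $V_j$. If $j<\ell$, draw a row from $q^{(j)}$, call it a *pivot*, and let $V_{j+1}$ be the span of $V_j$ and this row. Let $q$ be the average of $q^{(0)},\dots,q^{(\ell)}$. Draw $r$ independent indices $i$ from $q$, and let $B$ have the rows $a_i/\sqrt{rq_i}$. The output $P$ projects onto the top $k$ right singular vectors of $B$.

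Let $Q_j$ project onto $V_j^\perp$, and put $D_j=\|AQ_j\|_F^2$. The first lemma is a form of the adaptive sampling bound of [10].

**Lemma 1.** *Draw $i$ from a distribution adapted to $V$, and let $V'$ contain $V$ and $a_i$. If $Q,Q'$ project onto $V^\perp,V'^\perp$, then $\mathbb E\,T_j(AQ')\le4\rho\,T_{j+1}(AQ)$ for every $j\ge0$.*

*Proof.* Replacing $A$ by $AQ$, we may assume $V=\{0\}$. Let $U$ be an optimal subspace for rank $j+1$, and put $r_l=\mathrm{dist}(a_l,U)$. Choose a unit vector $u\in U$ such that the projection of $a_i$ onto $U$ is a multiple of $u$, and let $W=U\cap u^\perp$. Then $|Q'u|\le\mathrm{dist}(u,\mathrm{span}\,a_i)=r_i/|a_i|$. Hence $\mathrm{dist}(Q'a_l,Q'W)\le r_l+|a_l|r_i/|a_i|$ for every $l$, and
$$T_j(AQ')\le2T_{j+1}+2\|A\|_F^2\,r_i^2/|a_i|^2 .$$
The expectation of the right side is at most $(2+2\rho)T_{j+1}$. ∎

Iterating gives $\mathbb ED_j\le(4\rho)^jT_j$. So for a constant $\kappa$, with probability $0.95$,
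$$T_j\le D_j\le\kappa T_j\qquad(0\le j\le\ell).\tag{1}$$
Let $u_j$ be a unit vector in $V_j\cap V_{j-1}^\perp$, and define
$$H=\sum_{j=1}^{\ell}\frac{u_ju_j^T}{D_{j-1}}+\frac{Q_\ell}{D_\ell}.$$
Since $a^THa\le\sum_{j=0}^\ell\mathrm{dist}^2(a,V_j)/D_j$ for every $a$,
$$a_i^THa_i\le\rho(\ell+1)q_i,\qquad\sum_ia_i^THa_i\le\ell+1.\tag{2}$$

**Lemma 2.** *If (1) holds, then $H^{-1}\preceq C(G+T_\ell I)$ for a constant $C$.*

*Proof.* Given $v$, choose a unit vector $u_{\ell+1}\perp V_\ell$ such that $S=\mathrm{span}(u_1,\dots,u_{\ell+1})$ contains $v$. Then $Hu_j=u_j/D_{j-1}$ for $j\le\ell+1$. Let $N$ be the compression of $G+D_\ell I$ to $S$, and let $X=H^{1/2}NH^{1/2}$, acting on $S$. As $u_j\perp V_{j-1}$, we have $u_j^TNu_j\le2D_{j-1}$. Thus $\mathrm{tr}X\le2(\ell+1)$.

Let $\Pi$ project onto $S$. The matrix $AA^T-A\Pi A^T$ is positive semidefinite with trace at most $D_\ell$. By Weyl's inequality, the $j$-th largest eigenvalue of $N$ is at least $\max(\sigma_j^2,D_\ell)$. Also
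$$D_{j-1}\le\kappa T_{j-1}\le\kappa(\ell\sigma_j^2+T_\ell)\le\kappa(\ell+1)\max(\sigma_j^2,D_\ell).$$
Hence $\det X\ge(\kappa(\ell+1))^{-\ell-1}$. The trace and determinant bounds show that the least eigenvalue of $X$ is $\Omega(1)$. Therefore $v^TH^{-1}v=O(v^TNv)$, and $D_\ell\le\kappa T_\ell$ finishes the proof. ∎

**Theorem 1.** *Each of the following holds with probability $0.9$.*

*(a) If $k\le\ell+1$, then $r=O(1/\varepsilon^2)$ samples give cost at most $(1+\varepsilon)T_k$.*

*(b) If $k>\ell$, then $r=O(k/\varepsilon^2)$ samples give cost at most $T_k+\varepsilon T_\ell$.*

*Proof.* Condition on pivots satisfying (1). Let $P^*$ be an optimal projection of rank $k$. Put $Q^*=I-P^*$, $Q=I-P$, $\Delta=Q-Q^*$ and $\Gamma=B^TB-G$. Let $c\ge T_k$ be the cost of $P$.

Since $\mathbb E\,\Gamma=0$, (2) gives, for any fixed matrix $X$,
$$\mathbb E\|X\Gamma H^{1/2}\|_F^2\le\frac1r\sum_{i:\,q_i>0}\frac{|Xa_i|^2\,a_i^THa_i}{q_i}\le\frac{\rho(\ell+1)}r\sum_i|Xa_i|^2 .$$
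Take $X=H^{1/2}$ and $X=Q^*$. With $r=O(1/\eta^2)$, with probability $0.95$,
$$\|H^{1/2}\Gamma H^{1/2}\|_F\le\eta,\qquad\|Q^*\Gamma H^{1/2}\|_F\le\eta\sqrt{T_k}.$$
Let $Y=\Delta H^{-1}\Delta$, so that $\|H^{-1/2}\Delta^2H^{-1/2}\|_F=\|Y\|_F$. The optimality of $P$ for $B$, followed by Cauchy–Schwarz, gives
$$\begin{aligned}c-T_k&\le\mathrm{tr}(\Gamma Q^*)-\mathrm{tr}(\Gamma Q)=-\mathrm{tr}(\Delta\Gamma\Delta)-2\,\mathrm{tr}(Q^*\Gamma\Delta)\\&\le\eta\|Y\|_F+2\eta\sqrt{T_k\,\mathrm{tr}Y}.\end{aligned}\tag{3}$$
By Lemma 2, $0\preceq Y\preceq C(\Delta G\Delta+T_\ell\Delta^2)$. Moreover $\mathrm{tr}(\Delta G\Delta)=\|AQ-AQ^*\|_F^2\le4c$, and $\Delta$ has rank at most $2k$ and norm at most one.

(a) We have $\mathrm{tr}\Delta^2\le2\,\mathrm{tr}(P^*Q)$, and $G\succeq\sigma_k^2P^*$ gives $\sigma_k^2\,\mathrm{tr}(P^*Q)\le c$. Since $T_\ell\le\sigma_k^2+T_k$, it follows that $T_\ell\,\mathrm{tr}\Delta^2\le2c+2kT_k=O(c)$. So $\|Y\|_F\le\mathrm{tr}Y=O(c)$, and (3) reads $c-T_k=O(\eta c)$. Take $\eta$ to be a small multiple of $\varepsilon$.

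(b) Here $\|Y\|_F=O(c+\sqrt kT_\ell)$, $\mathrm{tr}Y=O(c+kT_\ell)$ and $T_k\le\min(c,T_\ell)$. So (3) gives $c-T_k=O(\eta c+\eta\sqrt kT_\ell)$. Take $\eta$ to be a small multiple of $\varepsilon/\sqrt k$. ∎

Part (a) reaches rank $\ell+1$ using only subspaces of dimension at most $\ell$. This extra unit of rank makes our upper and lower bounds meet.

## IV. Framework for distributed relative error PCA

Put $\gamma=1/(10\log_2(2n))$. An *estimator* for a subspace $V$ consists of weights and a protocol. The weights satisfy $w_i=\Theta(\lambda\,\mathrm{dist}^2(a_i,V))$ for some $\lambda>0$ common to all rows. Given an interval $I\subseteq[n]$, the protocol estimates $\sum_{i\in I}w_i$ within a factor $1\pm\gamma$ with probability $2/3$.

We say that *level $j$ costs $\mathcal C$* if the span of any $j$ independent rows has an estimator using $\mathcal C$ words, once the vectors $x_i$ of those rows are known to all servers.

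> **Algorithm 1: Compute $P$**
> 1. Fix a balanced binary tree of intervals of $[n]$. Set $V_0=\{0\}$.
> 2. For $j=0,\dots,\ell$, give each node its own shared coins for the estimator of $V_j$. Define $q^{(j)}$ by walking down from the root, choosing children in proportion to their estimates. If $j<\ell$, draw a pivot, broadcast its data, and form $V_{j+1}$.
> 3. Draw $r$ indices from $q=\frac1{\ell+1}\sum_jq^{(j)}$. For each index $i$, compute $q_i$ from the estimates along its path, and send the shares of $x_i$ to server 1.
> 4. Server 1 forms $B$ and outputs $P$.

**Theorem 2.** *Suppose levels $0,\dots,\ell$ cost $\mathcal C$. For $k\le\ell+1$, relative error takes $\tilde O((sd+\mathcal C)/\varepsilon^2)$ words. For $k>\ell$, cost $T_k+\varepsilon T_\ell$ takes $\tilde O(k(sd+\mathcal C)/\varepsilon^2)$ words.*

*Proof.* Use medians of $O(\log n)$ runs. Then with probability $0.99$ all node estimates are accurate, including those never computed. In the analysis we replace inaccurate estimates by true values, which changes the execution with probability at most $0.01$.

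Each step of a walk distorts a probability by at most $(1+\gamma)/(1-\gamma)$, so a whole walk distorts it by less than 2. Thus $q^{(j)}$ is adapted to $V_j$, and Theorem 1 applies. Each sample needs $O(\log n)$ node estimates and $O(sd)$ further words.

If $\mathrm{rank}(A)=j\le\ell$, this is detected by a zero root estimate at level $j$. If $j\le k$, output the projection onto $V_j$. Otherwise continue with $\ell=j-1$ and use Theorem 1(a). ∎

## V. Generalized estimators

### A. Sums of cosines

**Lemma 3** (cf. [13]). *Let $\omega$ be a random vector with a public distribution, and let $y_1,\dots,y_n$ be shared additively among the servers. Suppose each $w_i=1-\mathbb E\cos\langle\omega,y_i\rangle$ is zero or at least $\mu$, where $0<\mu\le1$. Then $W=\sum_{i\in I}w_i$ can be estimated within $1\pm\gamma$ using $s\cdot\mathrm{polylog}(sn/\mu)$ bits.*

*Proof.* A random sign makes $\omega$ symmetric. For $\lambda>0$, let the vectors $\xi_i$ be independent, each a sum of $\mathrm{Poisson}(\lambda)$ independent copies of $\omega$. Then
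$$\mathbb E\cos\Big(\sum_{i\in I}\langle\xi_i,y_i\rangle\Big)=e^{-\lambda W}.$$
Each server sends its share of the argument modulo $2\pi$, with precision $\gamma/(200s)$. Averaging $O(\gamma^{-2}\log(n/\mu))$ copies estimates $e^{-\lambda W}$ within $\gamma/100$. With probability $2/3$ this holds for all powers of two $\lambda\in[1/(4n),1/\mu]$.

If $W>0$, one of these has $\lambda W\in[1/2,1]$, and its estimate lies in $[0.3,0.7]$. For any estimate $v$ in that range, $-\lambda^{-1}\ln v=(1\pm\gamma)W$. If there is none, output zero. ∎

### B. Estimators from additive error protocols

**Lemma 4.** *Let $f(0)=0$ and $\gamma'=\gamma/20$. Suppose rank one with additive error $\gamma'$ takes $\mathcal A$ words on matrices with two columns and $\mathrm{poly}(nd)$ rows. Then level 0 costs $\tilde O(s+\mathcal A)$.*

*Proof.* The *mass* of a list of entries of $A$ is the sum of their squares. To compare lists of masses $X$ and $Y$, place them in two columns with disjoint supports and run the protocol. The first list *wins* if $P_{1,1}\ge P_{2,2}$, and otherwise the second wins.

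If the first wins and $Y>X$, then $P$ captures mass at most $(X+Y)/2$. A correct output captures at least $Y-\gamma'(X+Y)$, so $X\ge(1-4\gamma')Y$. The other case is symmetric. By majority votes, we may assume this guarantee for all comparisons below.

Take the $N\le nd$ entries in the rows of $I$, and let $X$ be their mass. Repeatedly split the list in half and keep the winner. Each step keeps at least a third of the mass, so we reach one entry of mass $x\ge X/(3N^2)$. Server 1 learns $x$. If $x=0$, then $X=0$.

Otherwise compare $g=\lceil1/\gamma'\rceil$ copies of the list with $t$ copies of this entry. The list wins at $t=0$ and loses at $t=6gN^2$. Binary search finds $t$ such that it wins at $t$ and loses at $t+1$. Then
$$(1-4\gamma')tx\le gX\le(t+1)x/(1-4\gamma').$$
As $x\le X$, we get $tx/g=(1\pm\gamma)X$. ∎

## VI. Applications

### A. Softmax, max and M-estimators

**Theorem 3.** *If $f(0)=0$, rank one is easy if and only if additive error at rank one takes $\mathrm{poly}(s,d,1/\varepsilon,\log n)$ bits. Relative error at rank one takes $\tilde O(sd/\varepsilon^2)$ words for softmax, max, Huber, $L_1$–$L_2$, "fair", and $|x|^p$ with $0<p\le1$. For $|x|^p$ with $p>1$ it takes $\tilde O(s(d+(nd)^{1-1/p})/\varepsilon^2)$ words.*

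*Proof.* Relative error implies additive error. The converse follows from Lemma 4 and Theorem 2.

Let $g$ be even and continuous with $g(0)=0$, and let $g(x)$ and $x^2/g(x)$ be nondecreasing in $|x|$. By [1, Theorem 2], the sum of $g$ over $N$ shared numbers can be estimated within $1\pm\gamma$ using $s\cdot\mathrm{poly}(\log N/\gamma)$ bits. Taking $g=f^2$ shows that level 0 costs $\tilde O(s)$ for the three M-estimator functions and for $|x|^p$ with $p\le1$.

For softmax, apply $g(x)=|x|^{2/p}$ to the sum of the local $p$-th powers, each rounded within a factor 2. Max is within a factor 2 of softmax with $p=\lceil\log_2s\rceil$, so it can use the same weights. For $|x|^p$ with $p>1$, use the linear sketch of size $\tilde O(N^{1-1/p})$ for the $2p$-th frequency moment [16]. In each case apply Theorem 2 with $\ell=0$. ∎

### B. Gaussian kernel expansions

Now the shared points $x_i$ lie in $\mathbb R^m$. The *exact expansion* has rows $a_i=\phi(x_i)$, where $\langle\phi(x),\phi(y)\rangle=e^{-|x-y|^2/2}$. Section III applies in a finite-dimensional space containing these rows, and the output is described through the sampled points.

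The *random expansion* [17], used in [1], has entries $A_{i,c}=\sqrt2\cos(\langle\omega_c,x_i\rangle+b_c)$ for $c\in[d]$. Here $\omega_c\sim N(0,I)$ and $b_c$ is uniform in $[0,2\pi]$. These are public, mutually independent, and independent of the data. We assume $d\ge C_0\log n$ for a large constant $C_0$.

**Lemma 5.** *In the random expansion, with probability $0.99$, all $i,l$ satisfy*
$$|a_i|^2=\Theta(d),\qquad\mathrm{dist}^2(a_i,\mathrm{span}\,a_l)=\Theta\big(d(1-e^{-|x_i-x_l|^2})\big).$$

*Proof.* It suffices to prove each bound with probability $1-e^{-\Omega(d)}$. The first is Hoeffding's inequality. Let $\delta=|x_i-x_l|>0$ and $g_c=\langle\omega_c,x_i-x_l\rangle\sim N(0,\delta^2)$. Note that $1-e^{-\delta^2}=\Theta(\min(1,\delta^2))$. The upper bound on the distance follows from $|a_i-a_l|^2\le\min(8d,2\sum_cg_c^2)$ and the chi-square tail bound.

For the lower bound, pair up the columns. The phases $\theta_c=\langle\omega_c,x_l\rangle+b_c$ are uniform modulo $2\pi$ and independent of the $g_c$. For the first pair put
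$$Y=\cos\theta_1\cos(\theta_2+g_2)-\cos\theta_2\cos(\theta_1+g_1).$$
On these two columns, $a_l$ and $a_i$ have determinant $2Y$, and $a_l$ has length at most 2. So the pair contributes at least $Y^2$ to $|a_i-ta_l|^2$ for every $t$.

Direct calculation gives $\mathbb EY^2=\frac12(1-e^{-\delta^2})$. Also $|Y|\le\min(2,|g_1|+|g_2|)$, so $\mathbb EY^4=O((\mathbb EY^2)^2)$. By the Paley–Zygmund inequality, $Y^2\ge\frac12\mathbb EY^2$ with constant probability. A Chernoff bound over the pairs finishes the proof. ∎

**Theorem 4.** *For either expansion, relative error at ranks one and two takes $\tilde O(sm/\varepsilon^2)$ words. At every rank $k$, cost $T_k+\varepsilon T_1$ takes $\tilde O(skm/\varepsilon^2)$ words.*

*Proof.* At level 0 take $w_i=1$. At level 1, with pivot $l$, take $w_i=1-e^{-|x_i-x_l|^2}$. This equals $\mathrm{dist}^2(a_i,\mathrm{span}\,a_l)$ in the exact expansion, and Lemma 5 covers the random one. It has the form in Lemma 3 with $y_i=x_i-x_l$ and $\omega\sim N(0,2I)$. The input precision makes $1/\mu$ polynomial. Apply Theorem 2 with $\ell=1$, noting that collecting a row takes $sm$ words. ∎

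### C. Periodic functions

**Lemma 6.** *If $f:\mathbb Z\to\mathbb R$ has period $\tau$ and no $j$-corner, then level $j$ costs $\tilde O(s)$.*

*Proof.* Let $V$ be spanned by independent pivots $b_1,\dots,b_j$. For a set $J$ of $j+1$ columns and $x\in\mathbb Z^J$, let $\det_J(x)$ be the determinant with rows $b_1|_J,\dots,b_j|_J,f(x)$. Let $C_J$ be its zero set. By Cauchy–Binet, $\mathrm{dist}^2(a_i,V)$ equals $\sum_J\det_J(x_i|_J)^2$ divided by the Gram determinant of the pivots. The minors take values in a finite set that depends only on $f$ and $j$. So we may take $w_i$ to be the fraction of sets $J$ with $x_i|_J\notin C_J$.

If $j=0$ and $f$ has no zero, every weight is 1. Otherwise there is a public $x^0$ with $f(x^0)\in V$. The set $C_J$ contains $x^0|_J$, and it is either $\mathbb Z^J$ or the preimage of a $j$-dimensional subspace. Hence $C_J-x^0|_J$ is a subgroup containing $\tau\mathbb Z^J$.

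Choose $J$ uniformly, and then choose a uniform character $x\mapsto e^{\mathrm i\langle\omega,x\rangle}$ of $\mathbb Z^J$ that is trivial on this subgroup. Extend $\omega$ by zeros. Orthogonality of characters gives $w_i=1-\mathbb E\cos\langle\omega,x_i-x^0\rangle$. Apply Lemma 3 with $\mu=d^{-j-1}$. ∎

**Lemma 7.** *Let $f$ have period two, with $f(0)=\alpha\ne\beta=f(1)$. Then $f$ has no 1-corner. It has a 2-corner if and only if $\alpha\beta(2\alpha+\beta)(\alpha+2\beta)=0$.*

*Proof.* A line contains at most two vectors with entries in $\{\alpha,\beta\}$. So in a 1-corner two of $x,y,z$ would agree modulo 2. Then $y+z-x$ would agree with the third, a contradiction.

If $\alpha=0$, the triple $(0,0,0),(1,0,1),(0,1,1)$ is a 2-corner. If $2\alpha+\beta=0$, so is $e_1,e_2,e_3\in\mathbb Z^3$: the three images have coordinate sum zero, while the fourth is $\beta\mathbf 1$. Shifting by one gives the other two cases.

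Now let the product be nonzero, and let $f(x),f(y),f(z)$ be dependent. The columns of the matrix with these three rows are vertices of the cube $\{\alpha,\beta\}^3$, and they lie in a plane through the origin. The entry of $f(y+z-x)$ belonging to a column $v$ is $\pi(v)$, which equals $\alpha$ if $v$ has an even number of $\beta$'s and $\beta$ otherwise. It suffices to show that $\pi$ agrees with a linear functional on the vertices in any such plane.

If $\beta=-\alpha$, the vertices form four antipodal pairs, and any three pairs span $\mathbb R^3$. A plane contains at most two pairs and $\pi$ is odd, so the functional exists.

Let $\beta\ne-\alpha$ and $\delta=\beta-\alpha$. The vertices are $\alpha\mathbf 1$, $\beta\mathbf 1$, and
$$u_i=\alpha\mathbf 1+\delta e_i,\qquad u_i'=\beta\mathbf 1-\delta e_i\qquad(i=1,2,3).$$
A plane containing $\mathbf 1$ contains at most one $e_i$. Its vertices are then among $\alpha\mathbf 1,\beta\mathbf 1,u_i,u_i'$ for a single $i$, and on these $\pi$ is the $i$-th coordinate.

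A plane not containing $\mathbf 1$ contains at most one of $u_i,u_i'$ for each $i$, since their sum is $(\alpha+\beta)\mathbf 1$. If one is chosen for every $i$, the determinant of the three is $\pm\delta^2$ times
$$2\alpha+\beta,\qquad\alpha,\qquad\beta,\qquad\alpha+2\beta,$$
according as $0,1,2,3$ of them are primed. All four are nonzero. So the plane contains at most two vertices, these are independent, and the functional exists. ∎

Combining Theorem 2 with these lemmas gives the following.

**Theorem 5.** *If a periodic $f:\mathbb Z\to\mathbb R$ has no $\ell$-corner, relative error at ranks $k\le\ell+1$ takes $\tilde O(sd/\varepsilon^2)$ words. At larger ranks, cost $T_k+\varepsilon T_\ell$ takes $\tilde O(skd/\varepsilon^2)$ words. For period two one may always take $\ell=1$, and one may take $\ell=2$ when $\alpha\beta(2\alpha+\beta)(\alpha+2\beta)\ne0$.*

### D. Larger output rank

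Beyond the threshold, we can enlarge the span of the pivots until its preimage is a subgroup.

**Theorem 6.** *Let $f:\mathbb Z\to\mathbb R$ have period $\tau$ and be injective on a period. For every $k$, a projection of rank at most $\tau^k+k$ and cost at most $(1+\varepsilon)T_k$ can be found with $2^{O(k)}\tilde O(sd/\varepsilon^2)$ words.*

*Proof.* Put two columns in the same class if each of the first $j$ pivots has equal entries in them. Let $V_j$ now be the space of vectors that are constant on each class. It contains the pivots and has dimension at most $\tau^j$. For a uniform column $c$ and a uniform column $c'$ in its class,
$$\mathrm{dist}^2(a_i,V_j)=\tfrac d2\,\mathbb E(A_{i,c}-A_{i,c'})^2=\Theta\big(d\Pr[x_{i,c}\not\equiv x_{i,c'}\ (\mathrm{mod}\ \tau)]\big).$$
This probability equals $1-\mathbb E\cos\langle\omega,x_i\rangle$ for $\omega=(2\pi t/\tau)(e_c-e_{c'})$, with $t$ uniform in $[\tau]$. Lemma 3 with $\mu=d^{-2}$ gives an estimator for $V_j$, and hence an adapted distribution.

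Draw $k$ pivots, stopping if the residual vanishes. By Lemma 1, $D_k\le20(4\rho)^kT_k$ with probability $0.95$. Apply Theorem 1(b) to $AQ_k$ with $\ell=0$ and accuracy $\varepsilon/(20(4\rho)^k)$. Adding the resulting $k$ directions to $V_k$ leaves cost at most $T_k(AQ_k)+\varepsilon T_k\le(1+\varepsilon)T_k$. ∎

## VII. Lower bounds above the threshold

### A. Output rank $k$

**Theorem 7.** *Every rank $k>j$ is hard in each of the following cases.*

*(a) $f$ has a $j$-corner.*

*(b) $j=3$, and $F$ is an entrywise rule that is not a sum of functions of one argument each.*

*(c) $j=2$, and $f:\mathbb Z\to\mathbb R$ is neither affine nor of period two with $\alpha\beta(2\alpha+\beta)(\alpha+2\beta)\ne0$. The same holds for both Gaussian expansions.*

*(d) $j=1$, and $f:\mathbb R\to\mathbb R$ is continuous and not affine. The same holds for softmax and max.*

*The bounds remain true if the cost may be $KT_k+\varepsilon_0T_j$, where $\varepsilon_0>0$ depends on the function and on $k$.*

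By part (a) and Theorem 5, the threshold of a nonconstant periodic function is the least $j$ for which it has a $j$-corner. We reduce from disjointness.

**Theorem 8** [18]. *Alice and Bob hold $\xi,\zeta\in\{0,1\}^N$, and at most one $i$ has $\xi_i=\zeta_i=1$. Deciding whether such an $i$ exists, with any constant error below $1/2$, needs $\Omega(N)$ bits.*

Suppose each player has two possible shares of a row, indexed by a bit. Write $c_{00},c_{01},c_{10}$ and $h=c_{11}$ for the resulting rows of $A$, with Alice's bit first.

**Lemma 8.** *Let $b_1,\dots,b_k$ be further rows that the players can produce, and let $V=\mathrm{span}(b_1,\dots,b_j)$ with $j<k$. Suppose that:*

1. *the vectors $b_1,\dots,b_k,h$ are within distance 1 of $V$, and their Gram matrix has least eigenvalue at least $\lambda>0$;*
2. *the vectors $c_{00},c_{01},c_{10}$ are within squared distance $\lambda/(8Kn)$ of $V$.*

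*Then, for large $n$, cost $KT_k+\varepsilon_0T_j$ with $\varepsilon_0=\lambda/(8(k+2))$ needs $\Omega(\lambda n/K)$ bits.*

*Proof.* Condition 1 implies $\lambda\le1$. Put $R=\lceil8K/\lambda\rceil$ and $N=\lfloor(n-k)/R\rfloor$. The players build a matrix with $R$ copies of $c_{\xi_i\zeta_i}$ for each $i\le N$, one copy of each $b_l$, and copies of $c_{00}$ as padding. Let $U$ be the range of the output. As $\dim U\le k$,
$$\mathrm{dist}^2(h,U)+\sum_l\mathrm{dist}^2(b_l,U)\ge\lambda.\tag{4}$$

If the inputs are disjoint, then $T_k\le\lambda/(8K)$ and $T_j\le k+1$. The cost is at most $\lambda/4$, so (4) gives $\mathrm{dist}^2(h,U)\ge3\lambda/4$.

If they intersect, the span of $b_1,\dots,b_{k-1},h$ shows that $T_k\le1+\lambda/(8K)$. Also $T_j\le k+1+R$. Since $h$ occurs $R$ times,
$$\mathrm{dist}^2(h,U)\le\frac{K+\lambda/8+\varepsilon_0(k+1+R)}R\le\frac{3\lambda}8 .$$
Thus the output decides disjointness, and Theorem 8 applies. ∎

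The problem is invariant under scaling $A$, so any constant bound on the distances in condition 1 is enough.

**Lemma 9.** *A nonconstant continuous $f:\mathbb R\to\mathbb R$ without a 1-corner has the form $ce^{\nu t}$ or $c\,\mathrm{sgn}(t-t_0)|t-t_0|^p$ with $p>0$.*

*Proof.* Each set $Z_\lambda=\{(t,t'):f(t')=\lambda f(t)\}$ is empty or a coset. Since $Z_1$ contains the diagonal, $f(t)=f(t')$ implies that $t'-t$ is a period. A continuous non-injective function takes equal values at arbitrarily close points near an interior extremum. It would therefore have arbitrarily small periods and be constant. So $f$ is a homeomorphism onto an open interval $I$. After a change of sign, $I$ contains a positive number.

Let $\lambda$ be a ratio of two elements of $I$. The projection $\{t:\lambda f(t)\in I\}$ of $Z_\lambda$ is a nonempty open coset, so it is $\mathbb R$. Thus $\lambda I\subseteq I$ for all such $\lambda$, which forces $I=(0,\infty)$ or $I=\mathbb R$. Moreover the coset $Z_\lambda$ is the graph of the continuous map $g_\lambda(t)=f^{-1}(\lambda f(t))$. Hence $g_\lambda$ is affine.

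If $I=(0,\infty)$, then $g_\lambda$ has no fixed point for $\lambda\ne1$, so it is a translation. Taking $\lambda=f(v)/f(0)$ gives $f(t+v)=f(t)f(v)/f(0)$.

If $I=\mathbb R$, shift the argument so that $f(0)=0$. Then $g_\lambda$ is linear, and $\lambda=f(v)/f(1)$ gives $f(tv)=f(t)f(v)/f(1)$. The continuous injective solutions of these two Cauchy equations are the stated functions. ∎

*Proof of Theorem 7.* **Claim.** *For an entrywise rule, suppose $c_{00},c_{01},c_{10}$ span a space of dimension $j'\le j$ that does not contain $h$. Then the conclusion of the theorem holds for all $k>j$.*

Choose a basis $b_1,\dots,b_{j'}$ among the three rows. Append $k-j'$ copies of the first column to all rows, which preserves linear relations. The rule is not constant, so we can obtain $b_{j'+l}$ from $h$ by changing only the $l$-th new entry. Then $b_1,\dots,b_k,h$ are independent, and none of them depends on $n$. Lemma 8 applies with $j'$, and $T_j\le T_{j'}$. This proves the claim.

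(a) For a corner $x,y,z$, give Alice the shares $x,y$ and Bob the shares $0,z-x$. Apply the claim.

(b) If the effect of changing each argument of $F$ did not depend on the other arguments, telescoping would write $F$ as a sum. So there are values $u_0,u_1$ for one server and tuples $v_0,v_1$ for the others such that
$$F(u_0,v_0)-F(u_1,v_0)-F(u_0,v_1)+F(u_1,v_1)\ne0 .$$
Alice plays that server and Bob plays the rest. For bits $\xi,\zeta$ their shares are $(u_0,u_\xi,u_0,u_\xi)$ and $(v_0,v_0,v_\zeta,v_\zeta)$. The row $c_{\xi\zeta}$ is orthogonal to $(1,-1,-1,1)$ exactly when $\xi\zeta=0$. Apply the claim.

(c) By (a) and Lemma 7, it suffices to show that a nonconstant $f$ without a 2-corner is affine or has period two. Choose $c$ with $f(c)\ne0$. For every integer vector $z$, the triple $c\mathbf 1,(c+1)\mathbf 1,z$ gives $f(z+\mathbf 1)\in\mathrm{span}(\mathbf 1,f(z))$. Take $z=(-L,\dots,L)$ and let $L$ grow. The coefficients are unique once $f(z)$ is nonconstant, so
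$$f(t+1)=\nu+\lambda f(t)\qquad\text{for all }t\in\mathbb Z.$$
Here $\lambda\ne0$. If $\lambda=1$ then $f$ is affine, and if $\lambda=-1$ it has period two. Otherwise $f(t)=u+v\lambda^t$ with $v\ne0$. Take $x=c\mathbf 1$ and $y=z=c\mathbf 1+(0,1,2)$. The vectors $(1,1,1)$, $(1,\lambda,\lambda^2)$ and $(1,\lambda^2,\lambda^4)$ are independent, so this triple is a 2-corner, a contradiction.

For the Gaussian expansions, give each player the shares $0,e_1$. Let $b_1,b_2,h,b_3,\dots,b_k$ be the rows of the points $0,e_1,2e_1,3e_1,\dots,ke_1$. In the exact expansion their Gram matrix is a fixed positive definite matrix. In the random expansion, the Gram matrix divided by $d$ converges in probability to the same matrix. Lemma 8 applies, with an additional error probability $o(1)$ in the second case.

(d) By (a) and Lemma 9, only exponentials and signed powers with $p\ne1$ remain. We normalize $c=\nu=1$ and $t_0=0$, and use Lemma 8 with $k+1$ columns. Shares are listed for bit 0 and then bit 1. In each case a large $L=\mathrm{poly}(n)$ gives condition 2.

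- For $e^t$, both players use $-L\mathbf 1,0$. Take $V=\{0\}$, $h=\mathbf 1$ and $b_l=\mathbf 1+e_l$. The rows $c_{00},c_{01},c_{10}$ have entries at most $e^{-L}$.
- For $p<1$, Alice uses $0,e_1$ and Bob uses $L\mathbf 1,0$. Take $V=\mathrm{span}\,\mathbf 1$, $b_1=\mathbf 1$, $h=e_1$ and $b_l=e_l$ for $l\ge2$. Then $c_{00},c_{01}\in V$, and $\mathrm{dist}(c_{10},V)\le(L+1)^p-L^p\le L^{p-1}$.
- For $p>1$, let $\delta=(L^p+1)^{1/p}-L\le L^{1-p}$. Alice uses $0,\delta e_1$ and Bob uses $0,L\mathbf 1$. Take $V=\mathrm{span}\,\mathbf 1$, $b_1=L^p\mathbf 1$, $h=b_1+e_1$ and $b_l=b_1+e_l$ for $l\ge2$. Then $c_{00},c_{01}\in V$ and $|c_{10}|=\delta^p$.

In all three cases, each standard basis vector is a combination of $b_1,\dots,b_k,h$ with coefficients $O(k)$. So the least eigenvalue of the Gram matrix is bounded below independently of $L$, and condition 1 holds.

The shares in the second case are nonnegative. That case therefore covers softmax, which is a root of a sum of local powers. With $L=1$ the same shares work for max. ∎

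### B. Larger output rank

The exponential in Theorem 6 is necessary for every function that is not a polynomial.

**Theorem 9.** *Suppose $f:\mathbb Z\to\mathbb R$ is not a polynomial. Let $k\ge6$, $m=k-2$, $L=\lfloor m/2\rfloor$ and $d=2^m$. For any finite $K$, finding a projection of rank at most $\frac14\binom mL$ and cost at most $KT_k$ needs $\Omega(n/k^3)$ bits.*

We reduce from the $L_\infty$ problem.

**Theorem 10** [19]. *Let $\xi,\zeta\in\{0,\dots,L\}^N$ with $L\ge2$. Suppose $|\xi_i-\zeta_i|\le1$ for all $i$, except possibly for one $i$ with $|\xi_i-\zeta_i|=L$. Deciding with bounded error whether the exception occurs needs $\Omega(N/L^2)$ bits.*

*Proof of Theorem 9.* Choose $t_0$ at which the $L$-th finite difference of $f$ is nonzero. Index the columns by $c\in\{0,1\}^m$. For $v\in\mathbb Z^m$, let $g_v$ be the row with entries $f(t_0+\langle v,c\rangle)$. Additive shares of $v$ give shares of this row.

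For $v\in\mathcal B=\{0,\pm e_1,\dots,\pm e_m\}$, the row $g_v$ is an affine function of $c$. These rows span at most $k-1$ dimensions. If $v$ is the indicator of an $L$-set $S$, the multilinear polynomial $g_v(c)$ has exactly one monomial of degree $L$, namely $\prod_{l\in S}c_l$. Its coefficient is the finite difference above. So these $\binom mL$ rows are independent.

Let $N=\lfloor n/(200m+1)\rfloor$. Using shared coins, the players *pad* a list of $N$ shared vectors as follows.

1. For each nonzero $v\in\mathcal B$, append a number of copies of $v$ chosen independently and uniformly from $[100N]$. Alice's shares of these copies are zero.
2. Append zero vectors until the length is $n$, and permute the list at random.
3. Add an independent uniform element of $[100nm]$ to each coordinate of Alice's shares, and subtract it from Bob's.

Let $\mathcal D$ be the distribution obtained from the list whose shares are all zero. Suppose instead that the shares have entries in $\{0,\pm1\}$ and all $N$ sums lie in $\mathcal B$. The counts in step 1 then shift by at most $N$ in total, and each of Alice's $nm$ coordinates shifts by at most one. So the padded list is within total variation distance $0.02$ of $\mathcal D$.

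The output subspace contains at most a quarter of the $\binom mL$ independent rows. Hence some $L$-set has an indicator $v^*$ such that, under $\mathcal D$, the output contains $g_{v^*}$ with probability at most $1/4$. Let $0=v_0,v_1,\dots,v_L=v^*$ be obtained by switching on its coordinates one at a time.

Given $\xi,\zeta$, the players pad the list with shares $v_{\xi_i}$ and $-v_{\zeta_i}$ and run the protocol. If there is no exception, the output contains $g_{v^*}$ with probability at most $0.27$. If some $\xi_i-\zeta_i=L$, then $g_{v^*}$ is a row of $A$ and $T_k=0$, so the output contains it with probability at least $2/3$. A second run with negated shares detects $\zeta_i-\xi_i=L$. Constantly many repetitions solve the $L_\infty$ problem, and $N/L^2=\Omega(n/k^3)$. ∎

## VIII. Conclusions

A nonlinear entrywise rule can admit efficient relative error PCA up to rank three and no further. We have identified all functions on the integers that reach rank three, and the exact threshold for periodic functions and for each application in [1].

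Two questions remain. We have not classified the non-periodic functions on the integers for which rank two is easy. We also do not know which non-periodic functions admit an analogue of Theorem 6, with output rank depending only on $k$.
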